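# A Pairing Proof of the 2-Approximation for Capacitated Vehicle Routing on Trees

Claude

*Autonomous unpublished manuscript*

**Summary.** Chandran and Raghavan showed that packing demands into a minimal set of bins, node by node from the leaves to the depot, gives a 2-approximation for capacitated vehicle routing on trees. Here minimal means that no two bins fit into one vehicle. This note derives their theorem from a single observation: $2k$ such bins hold more than $k$ vehicles can carry. The observation is classical in bin packing, and it replaces the half-capacity threshold, the exceptional bin, and the rounded bounds of the earlier proof. It also gives a sharper guarantee, twice the optimal distance minus twice the weight of the tree, which we show is attained. The factor 2 follows in the same way if the packings are only known to leave at most one bin half full or less.

**Key words:** Vehicle routing on trees; approximation algorithms; bin packing.

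## 1 Introduction

In the capacitated vehicle routing problem on trees (TCVRP), identical vehicles of capacity $C$ are based at the root of a tree with non-negative edge lengths. Every other node has a demand, which must be delivered by one vehicle. The goal is to serve all nodes by round trips of least total length.

Labbé et al. [5] introduced the problem and gave a 2-approximation algorithm. Chandran and Raghavan [2] proposed the bin-packing heuristic approx-TCVRP and proved that it has the same guarantee [2, Lemma 2]. This is the theorem we reprove. Mathieu and Zhou [6] later reached the ratio $1.5+\varepsilon$ with a different algorithm and a much longer analysis.

The simplest earlier proof known to us is the one in [2], which its authors describe as similar to that of [5]. Consider an edge with total demand $D$ below it, used by $b$ vehicles in the heuristic solution and by $k$ vehicles in an optimal one. That proof first shows that all bins but one are more than half full, and then goes through the chain

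$$
b\;\le\;\left\lceil \frac{D}{C/2}\right\rceil\;\le\;2\left\lceil \frac{D}{C}\right\rceil\;\le\;2k. \tag{1}
$$

We need neither the half-full property nor the two middle terms. Any two bins together exceed $C$, so $2k$ bins exceed $kC$, and therefore $b<2k$. The earlier proof is already short, so the saving in length is modest. However, the direct comparison also gives a better bound, and it covers sub-trees of zero demand, where the first inequality of (1) fails.

The ingredients are not new. The edge-by-edge accounting is that of [5] and [2]. Pairing bins is the standard proof of Johnson's bound for the next fit heuristic [4] (see also [3]), and it is a textbook argument for first fit [7]. For split deliveries on trees, Becker [1, Lemma 3] uses essentially the case $k=2$ to count sibling leaves that cannot be merged. Our contribution is to notice that pairing suffices for the whole analysis of approx-TCVRP and gives its exact worst-case ratio.

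Section 2 fixes the notation, and Section 3 determines the cost of a single route. Section 4 describes the algorithm and proves the guarantee. Section 5 gives instances that attain it, and Section 6 concludes. No outside result is used in the proofs.

## 2 Preliminaries

Let $T$ be a tree rooted at the depot, and let $N$ be the set of its other nodes. For $i\in N$ we use the following notation.

| Symbol | Meaning |
|---|---|
| $D_i$ | Demand of node $i$, with $0\le D_i\le C$ |
| $c(i)$ | Set of children of $i$ |
| $T(i)$ | Set consisting of $i$ and its descendants |
| $e_i$ | Edge joining $i$ to its parent |
| $\ell_i$ | Length of $e_i$, with $\ell_i\ge 0$ |

The *load* of a set of nodes is its total demand. We write $W=\sum_{i\in N}\ell_i$ for the weight of the tree and $z^*$ for the optimal distance. The depot may have any degree, and the data need not be integral.

As in the formulations of [2], every node of $N$ must be served. If nodes of zero demand may be skipped, one first deletes all sub-trees $T(i)$ of load zero. Any solution then passes through every remaining node, so the two conventions agree.

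A fixed cost $F\ge0$ per vehicle is handled by the reduction in [2]. Give the depot demand zero and attach a new depot to it by an edge of length $F/2$. Every round trip then pays an additional $F$. It is therefore enough to consider distance.

## 3 Depth First Ordered Routes

Number the nodes in depth-first order. To serve a set $B\subseteq N$, a vehicle leaves the depot, stops at the nodes of $B$ in increasing order, and returns. Between consecutive stops it follows the path in the tree. The next fact is Lemma 1 of [2], and we include a proof for completeness.

**Lemma 1.** *This route traverses $e_i$ twice if $B$ meets $T(i)$, and not at all otherwise. No round trip serving $B$ is shorter.*

*Proof.* A path uses $e_i$ exactly when one of its ends is in $T(i)$ and the other is not. The nodes of $T(i)$ have consecutive numbers, so the stops in $T(i)$, if there are any, are consecutive. Hence $e_i$ is used only on the way to the first of them and on the way from the last. Any round trip that reaches $T(i)$ must also cross $e_i$ in both directions. □

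## 4 Approximation Algorithm

The algorithm of [2] relies on a function `BinPack`. It receives disjoint non-empty sets of nodes, each of load at most $C$, and merges them into *bins* of load at most $C$ without splitting any of them.

The algorithm calls for a minimal set of bins. We say that `BinPack` is *minimal* if any two bins it returns have combined load greater than $C$. Optimal packing is clearly minimal. So is first fit in any order, including the first fit decreasing rule suggested in [2], because the set that opens a new bin fits into no earlier bin.

**Algorithm approx-TCVRP.**

1. Process the nodes of $N$ in any order that puts children before their parents. At node $i$, compute
$$
Q_i=\texttt{BinPack}\Big(\big\{\{i\}\big\}\cup\bigcup_{j\in c(i)}Q_j\Big).
$$
2. For each child $i$ of the depot and each bin in $Q_i$, send one vehicle along the route of Section 3.

At a leaf, $Q_i$ is the single bin $\{i\}$. In [2] the bins of $Q_i$ are stored as new leaves attached to the parent of $i$, which is the same procedure.[^1]

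By construction, the bins of $Q_i$ partition $T(i)$ and are never split afterwards. Thus at most $|Q_i|$ vehicles serve nodes of $T(i)$. By Lemma 1, the total distance $z$ of the routes satisfies

$$
z\;\le\;2\sum_{i\in N}\ell_i\,|Q_i|. \tag{2}
$$

**Theorem 1.** *If `BinPack` is minimal, then $z\le 2z^*-2W$. In particular, $z\le 2z^*$.*

*Proof.* Let $k_i\ge1$ be the number of vehicles that enter $T(i)$ in a fixed optimal solution, so the load of $T(i)$ is at most $k_iC$. If $Q_i$ contained $2k_i$ bins, they would form $k_i$ disjoint pairs, each of load greater than $C$, which is impossible. Hence $|Q_i|\le 2k_i-1$. The optimal solution traverses $e_i$ at least $2k_i$ times, so (2) gives

$$
z\;\le\;2\sum_{i\in N}\ell_i\,(2k_i-1)\;\le\;2z^*-2W. \qquad\square
$$

The algorithm calls `BinPack` $|N|$ times, each time on at most $|N|$ sets. It therefore runs in polynomial time whenever `BinPack` does.

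### 4.1 Other Packing Functions

The proof in [2] uses only one consequence of minimality, namely that at most one bin has load at most $C/2$. Pairing covers this weaker assumption as well. It also covers next fit, which fills one bin at a time and closes it when the next set does not fit. Next fit can violate even the weaker assumption, as the loads $1,C,1$ show for $C\ge2$.

**Theorem 2.** *(a) If `BinPack` always returns at most one bin of load at most $C/2$, then $z\le2z^*$. (b) If `BinPack` is next fit, then $z\le 2z^*-2W$.*

*Proof.* As before, $Q_i$ contains at most $k_i-1$ disjoint pairs of bins with combined load greater than $C$.

In (a), set aside a lightest bin and pair off the others arbitrarily. Every pair exceeds $C$ and at most two bins are unpaired, so $|Q_i|\le2k_i$.

In (b), pair the first bin with the second, the third with the fourth, and so on. Every pair exceeds $C$ and at most one bin is unpaired, so $|Q_i|\le2k_i-1$.

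In both cases, substitute into (2). □

These bounds on $|Q_i|$ hold for any positive integer $k_i$ such that the load of $T(i)$ is at most $k_iC$. Taking the least such integer shows that both theorems remain true with $z^*$ replaced by the lower bound

$$
2\sum_{i\in N}\ell_i\,\max\Big\{1,\Big\lceil \sum_{j\in T(i)}D_j/C\Big\rceil\Big\}.
$$

The comparison with the capacity lower bound made in the proof in [2] is therefore retained.

## 5 Worst-Case Instances

The next result shows that Theorem 1 is tight, even when every packing is optimal.

**Proposition 1.** *For every integer $k\ge1$ there is an instance with $W=1$ and $z^*=2k$ on which every minimal `BinPack` gives $z=4k-2$.*

*Proof.* Let $C=2k-1$. Join the depot by an edge of length 1 to a node $h$ of demand zero. Below $h$ attach $2k-1$ paths, each consisting of $k$ nodes of demand 1. All edges below $h$ have length zero.

There are $kC$ unit demands, so $k$ vehicles are necessary and sufficient, and $z^*=2k$.

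Each path has load $k\le C$, so by minimality it reaches $h$ as a single bin. No two of these $2k-1$ bins can share a vehicle, because $2k>C$. Thus $z\ge2(2k-1)$, and Theorem 1 gives equality. □

On these instances $z/z^*=2-1/k$, which tends to 2.

## 6 Conclusions

The guarantee for approx-TCVRP rests on the fact that a load carried by $k$ vehicles cannot contain $k$ disjoint parts that each exceed the capacity. For minimal packings, applying this fact to pairs of bins below each edge gives the tight bound $2z^*-2W$. Proposition 1 shows that solving the individual bin-packing problems optimally does not lower the ratio. A better ratio, such as that of [6], requires a change to the algorithm itself.

[^1]: The pseudocode in [2, Fig. 8] also keeps a distance counter. It starts at $2\sum_j S_j$, where $S_j$ is the distance from the depot to $j$, and decreases by $S_j(|R|-|Q|)$ when $R$ is packed into $Q$ at $j$. The decrement is missing a factor 2. With that factor restored, the coefficient of $\ell_i$ falls from $2|T(i)|$ to $2|Q_i|$. The counter then ends at the right side of (2), which is the quantity bounded in our proofs.
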